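\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}

\title{\bf The Price of Feedback in Multi-Source Transfer Learning for Locally Stationary Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies transfer learning for nonparametric regression in rescaled time when the covariates may react to past responses. A target series of length $T_0$ has an $s$-smooth regression function of time and $d$ covariates. Each of $K$ source series of length $T_1$ differs from it by an $r$-smooth bias function, where $1/2\le s<r$. We assume independent series, martingale difference errors, and conditional covariate densities bounded above and below. No mixing condition is imposed. For $K$ at most polynomial in $T_1$, we determine the minimax pointwise rate for the target function and its derivatives, up to a power of $\log T_1$.
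The rate contains a term that does not decrease with $K$. For the function itself, this term is $T_1^{-s}+T_1^{-r/(d+1)}$ inside the sample period and rises to $T_1^{-rs/(ds+r)}$ at its end, unless the target alone does better. With strictly exogenous covariates and sufficiently many sources it is $T_1^{-s}$ throughout. Sources that would deliver the full gain of transfer under exogeneity can therefore deliver no gain in rate at the forecast origin.
The upper bound uses new predictable weights that remove polynomial nuisance terms under unknown feedback. The lower bound holds with Gaussian errors and conditional covariate densities arbitrarily close to uniform.
\end{abstract}

\section{Introduction}

In a time series, tomorrow's covariate may respond to today's shock. Prices, inventories and policy instruments react to past outcomes, and lagged responses do so by definition. Such covariates are called \emph{predetermined}, and the reaction is called \emph{feedback}. They are to be distinguished from \emph{strictly exogenous} covariates, on whose entire path one may condition without disturbing the errors. Under strict exogeneity and Gaussian noise, the difficulty of estimating a linear functional over a convex class is governed by a modulus of continuity of the realized design \cite{Donoho}. Under feedback, conditioning on the design is no longer legitimate.

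For a single series this distinction has little effect on local smoothing. Following the locally stationary framework of \cite{Dahlhaus}, Vogt \cite{Vogt} analyzed kernel estimators of a regression function $m(t/T,x)$ under strong mixing, with autoregressions as a leading example. Delattre and Ga\"iffas \cite{DG} obtained adaptive pointwise bounds for regression with martingale difference errors.

Transfer learning improves on single-sample estimation by borrowing from related sources. For independent observations, smooth offsets between source and target were studied in \cite{Wang,LR}, and minimax rates for nonparametric regression were obtained by Cai and Pu \cite{CP}. Recent work treats group-specific offsets \cite{Ren} and the cost of not knowing which sources are close \cite{CM}. Transfer between parametric autoregressions is considered in \cite{MS}. The work closest to ours is that of Park \cite{Park}, who brought bias-corrected transfer to locally stationary regression. That paper gives upper bounds for one densely observed source under mixing. It asks whether transfer retains its benefits under temporal dependence, and names multiple sources as an open direction.

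With many sources, feedback becomes a real obstacle. Every source carries its own bias function, and an error that is negligible for one source need not average out over thousands. For scalar fixed effects this is the bias found by Nickell \cite{Nickell}, which suitable instruments remove \cite{AH,ABond,ABover}. In models with heterogeneous slopes or binary outcomes, feedback can destroy point identification \cite{Chamberlain,BDG}. In a linear regression it can raise the minimax risk by dimension-dependent factors \cite{Khamaru}. To our knowledge, its effect on nonparametric transfer rates has not been determined.

Our main result determines this effect. Suppose that the target function has smoothness $s$, that the biases have smoothness $r$ with $1/2\le s<r$, and that the independent series satisfy conditions (C1) and (C2) below. Put $D=d+1$. If $K$ is at most polynomial in $T_1$, the minimax pointwise error over the whole sample period is, up to a power of $\log T_1$,
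\begin{equation}\label{eq:intro}
T_0^{-\frac r{2r+D}}+\min\Big\{T_0^{-\frac s{2s+D}},\ (KT_1)^{-\frac s{2s+D}}+T_1^{-\frac{rs}{ds+r}}\Big\}.
\end{equation}
The first three terms are the familiar costs of learning the bias, of using the target alone, and of pooling the sources. The fourth is the price of feedback. Under strict exogeneity it drops to $T_1^{-s}$ once $K$ is a large enough power of $T_1$.

The price also depends on the direction of time. An observation can be separated from the bias of its source only when that source later returns to the same neighborhood, and near the end of the sample there is little time left to return. We determine the rate throughout the resulting boundary layer, for the function and for its derivatives. Local polynomial fitting removes the classical boundary bias, but no estimator removes this boundary effect.

The upper bound rests on a recursion that produces predictable weights. The weights cancel polynomials and remain informative about every other function, whatever the feedback. They are related to forward orthogonal deviations \cite{ABover} and to the decorrelating weights of \cite{Deshpande}, and their energy function is modeled on the controllability Gramian of linear control. We combine them with projected stochastic approximation \cite{NJLS} and with the three-step correction used in \cite{Park}. The lower bound lets the covariates steer the posterior distribution of each bias. It uses the splitting of posteriors from \cite{AM} and moment matching in the manner of \cite{LNS}. The exogenous benchmark uses nearly coincident design points, as in \cite{GH}.

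Section 2 introduces the regression model. Section 3 constructs the weights. Section 4 presents the transfer estimator and the minimax results, and Section 5 discusses their consequences. All proofs are in the Appendix.

\section{Locally stationary regression with feedback}

\subsection{Model and Assumptions}

Let $d\ge1$, $D=d+1$ and $S=[0,1]^d$. A series of length $T$ consists of pairs $(X_t,Y_t)\in\R^d\times\R$ with
\begin{equation}\label{eq:model}
Y_t=m(Z_t)+\varepsilon_t,\qquad Z_t=(t/T,X_t),\qquad t=1,\dots,T.
\end{equation}
Only observations with $X_t\in S$ will be used. Fix constants $0<\underline f<1<\overline f$.

(C1) Conditional design density:\\
Given $X_1,\dots,X_{t-1}$, the law of $X_t$ has on $S$ a density $f_t$ with $\underline f\le f_t\le\overline f$.

(C2) Predetermined covariates:\\
Given $X_1,\dots,X_t$ and $\varepsilon_1,\dots,\varepsilon_{t-1}$, the error $\varepsilon_t$ has mean zero and second moment at most one.

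The densities $f_t$ are unknown. They may be discontinuous, may change arbitrarily with $t$, and may depend on the whole past. For example, the time-varying autoregression $X_t=Y_{t-1}$ with bounded $m$, standard normal errors and a normal initial value satisfies both conditions for suitable constants. Local stationarity enters only through the smoothness of $m$ in rescaled time. These conditions neither imply nor follow from the mixing conditions of \cite{Vogt,Park}.

For comparison we shall also consider the following condition.

(E) Strict exogeneity:\\
Given $X_1,\dots,X_T$, each $\varepsilon_t$ has mean zero and second moment at most one.

\subsection{Notation}

The H\"older norm $\|\cdot\|_{C^s}$ on $[0,1]\times S$ bounds all derivatives up to order $\lceil s\rceil-1$ and the H\"older constant, with exponent $s+1-\lceil s\rceil$, of those of highest order. We write $\cP$ for the polynomials on $\R^D$ of degree at most $q$. From Section 4 on, $q=\lceil r\rceil-1$. Constants $c,C$ may change from line to line. They never depend on the sample sizes, on the number of series, or on the law of the data within the stated class.

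\section{Local polynomial weights under feedback}

\subsection{Construction}

Consider one series. Fix a grid time $v=t_0/T$, a horizon $w=\tau/T$ with integer $\tau\ge1$, an integer $L\ge1$ with $v+Lw\le1$, and a cube $Q\subset S$ of side $\ell$. The \emph{window} is $\cW=[v,v+Lw]\times Q$. Relabel the observations $t_0+1,\dots,t_0+n$, where $n=L\tau$, as $i=1,\dots,n$. The quantity
\[
N=\tau\ell^d=Tw\ell^d
\]
is, up to constants, the expected number of visits to $Q$ during one horizon.

Let $\psi$ be the vector of monomials of degree at most $q$, in the coordinates that map $[v,v+w]\times Q$ onto the unit cube. For every $i\ge1$, including $i>n$, define
\[
u_i=v+i/T,\qquad \omega_i=e^{-i/\tau},\qquad
\mu_i=\frac{\omega_i}{N}\,\delta_{u_i}\otimes\mathrm{Leb}|_Q,\qquad
\Gamma_i=\sum_{l\ge i}\int\psi\psi^\top d\mu_l .
\]
The measure $\mu=\sum_{i\le n}\mu_i$ is known and has mass at most one. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$.

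Put $\lambda=\underline f$ and $\kappa=8/\lambda$. Given a bounded function $g$ on $\cW$, start from $R_0=0$ and compute, for $i=1,\dots,n$,
\begin{equation}\label{eq:rec}
\begin{aligned}
p_i(z)&=\kappa\,\psi(z)^\top\Gamma_{i+1}^{-1}R_{i-1},\\
W_i[g]&=N^{-1}\omega_i\,\one\{X_i\in Q\}\,(g-p_i)(Z_i),\\
R_i&=R_{i-1}+W_i[g]\,\psi(Z_i)-\lambda\int g\psi\,d\mu_i .
\end{aligned}
\end{equation}
The vector $R_i$ records how far the polynomial moments of the weights have strayed from those of $\lambda g\,d\mu$, and $p_i$ steers them back. The weight $W_i[g]$ is linear in $g$ and depends only on covariates observed up to step $i$. By (C2), it is therefore uncorrelated with $\varepsilon_i$.

\subsection{Properties of the weights}

For bounded measurable $g$ and $\varphi$ on $\cW$, set $\cA(g,\varphi)=\E\sum_{i\le n}W_i[g]\varphi(Z_i)$.

\begin{theorem}\label{thm:W}
Assume (C1) and (C2). There are constants $N_0$ and $C$, depending only on $d,q,\underline f,\overline f$, such that the following statements hold whenever $N\ge N_0$.
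\begin{enumerate}
\item[(i)] $\cA(g,g)\ge\frac\lambda4\|g\|^2$ and $|\cA(g,\varphi)|\le C\|g\|\,\|\varphi\|$.
\item[(ii)] $\E\big|\sum_iW_i[g]\psi(Z_i)-\lambda\int g\psi\,d\mu\big|^2\le Ce^{-L/2}\|g\|^2$.
\item[(iii)] $\sum_iW_i[g]\{\varphi(Z_i)+\varepsilon_i\}=M_1+M_2$, where $\E M_1=0$ and
\[
\E M_1^2\le C(1+\|\varphi\|_\infty^2)\|g\|^2/N,\qquad \E M_2^2\le C\|g\|^2\|\varphi\|^2 .
\]
\item[(iv)] If $g$ vanishes after time $v+w$ and $g\varphi=0$, then $|\cA(g,\varphi)|\le C\|g\|_{L^1(\mu)}\|\varphi\|$.
\end{enumerate}
\end{theorem}

When $g$ is orthogonal to $\cP$, part (ii) says that the weights cancel every polynomial up to an exponentially small error. Part (i) says that they still detect $g$. In the language of instrumental variables, they are valid and uniformly relevant instruments. A bounded number of visits per horizon is enough, although the design densities cannot be estimated.

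\subsection{Local polynomial estimates for one series}

Ordinary least squares suffices for the target series. Let $U\subset[0,1]\times S$ be a cube of side $H$, let $\psi_U$ be the vector of monomials of degree at most $q$ rescaled to $U$, and let $F$ be a given function. Define $\hat P\in\cP$ as the least squares fit to $Y_t-F(Z_t)$ over the $t$ with $Z_t\in U$, provided that the smallest eigenvalue of
\[
\hat\Gamma=(TH^D)^{-1}\sum_t\one\{Z_t\in U\}\,\psi_U(Z_t)\psi_U(Z_t)^\top
\]
exceeds a small fixed constant. Otherwise put $\hat P=0$.

\begin{lemma}\label{lem:LP}
Assume (C1) and (C2), that $TH^D\ge1$, and that $TH$ exceeds a fixed constant. Let $F$ be independent of the series. Suppose that $m-F=P+\rho$ on $U$, where $P\in\cP$ is nonrandom with $\sup_U|P|\le C$, and $\sup_{z\in U}\E\rho(z)^2\le\delta^2$. Then, for $|\nu|\le q$,
\[\E\sup_U|\partial^\nu(\hat P-P)|^2\le CH^{-2|\nu|}\big\{\delta^2+(TH^D)^{-1}\big\}.
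\]
\end{lemma}

\section{Transfer learning framework}

\subsection{Model Setup}

We observe a target series, indexed by $k=0$, of length $T_0\ge2$. We also observe $K\ge1$ source series of length $T_1\ge2$. Series $k$ follows \eqref{eq:model} with regression function $m^{(k)}$, and the bias functions are $b_k=m^{(0)}-m^{(k)}$. The sources may be longer or shorter than the target.

\subsection{Assumptions for transfer learning}

(C3) Sampling:\\
The $K+1$ series are independent, and each satisfies (C1) and (C2). Their covariate laws may all be different.

(C4) Smoothness:\\
For fixed $1/2\le s<r$ and $B>0$, we have $\|m^{(0)}\|_{C^s}\le B$ and $\|b_k\|_{C^r}\le B$ for all $k$.

Fix a multi-index $\nu$ of order $j=|\nu|<s$. For $u\in[1/2,1]$, the minimax risk up to time $u$ is
\[
\mathcal R(u)=\inf_{\hat m}\ \sup\ \sup_{z\in[0,u]\times S}\Big(\E\big|\hat m(z)-\partial^\nu m^{(0)}(z)\big|^2\Big)^{1/2},
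\]
where the first supremum is over all laws satisfying (C3) and (C4). Estimators may use the whole sample, including the observations after time $u$. Let $\mathcal R_{\rm ex}(u)$ be the same quantity when the sources must also satisfy (E).

The results are expressed through the bandwidths $h_0=T_0^{-1/(2s+D)}$, $H_0=T_0^{-1/(2r+D)}$ and
\begin{equation}\label{eq:h1}
h_1(u)=(KT_1)^{-\frac1{2s+D}}+T_1^{-1}+T_1^{-\frac r{sD}}
+\min\Big\{\big(T_1(1-u)\big)^{-\frac r{sd}},\ T_1^{-\frac r{ds+r}}\Big\}.
\end{equation}
At $u=1$ the minimum equals its second entry. Define
\begin{equation}\label{eq:Phi}
\Phi(u)=H_0^{\,r-j}+\min\{h_0,h_1(u)\}^{s-j}.
\end{equation}

The last two terms of \eqref{eq:h1} have a simple meaning. At accuracy $h^s$, a bias function behaves like a polynomial over distances $h^{s/r}$. A source must return to a neighborhood of that size before its bias changes and before the sample ends. If we allow extrapolation over a time span $h$, this requires
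\[
T_1\min\{h^{s/r},\,1-u+h\}\,h^{sd/r}\ge1 .
\]
Up to constants, those two terms add up to the smallest $h$ with this property.

\subsection{Estimation Procedure}

With a sufficiently large constant $C_0$, set
\[
L=\lceil4(s+D)\log T_1\rceil,\qquad L_1=C_0(\log T_1)^{r/(sd)},\qquad h=\lceil L_1T_1h_1(u)\rceil/T_1 .
\]
If $T_0$ is below a fixed constant, the estimator is zero. Otherwise, if $h\ge h_0$ or $T_1$ is below a fixed constant, we ignore the sources and use the fit of Lemma~\ref{lem:LP} with $F=0$ and $H=h_0$. In all other cases we proceed in three steps.

\medskip\noindent\textbf{Step 1. Source-domain estimation.}
Put $K'=\lfloor K/2\rfloor$ and $u_*=\min\{u,1-Lh\}$. We estimate the average
\[
\bar m=\frac1{K-K'}\sum_{k>K'}m^{(k)},
\]
first at a point $z=(v,x)$ of the lattice $h\mathbb Z^D$ in $[0,u_*]\times S$. We use a window that starts at $v$ and has $x\in Q$, and write $W_i^{(k)}$ for the weights \eqref{eq:rec} of source $k$.

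If $T_1h^D\ge N_0$, take $w=\ell=h$ and $\hat g=0$. We call this the dense case. In the remaining sparse case, take integer multiples $w,\ell$ of $h$ such that
\begin{equation}\label{eq:win}
h\le w,\ell\le h^{s/r},\qquad v+Lw\le1,\qquad N_0\le N=T_1w\ell^d\le2^dN_0 .
\end{equation}
Cut $\cW$ into cubes of side $h$. Let $a$ be a cube of the first time slab whose closure contains $z$. Let $V$ be the space of functions that agree with an element of $\cP$ on each cube, with values at $z$ taken from the piece on $a$. Let $V_0$ be the orthogonal complement of $\cP$ in $V\subset L^2(\mu)$. With a small constant $\eta>0$ and a large constant $C_*$, define
\[
|g|_a^2=\frac{\|g\one_a\|^2}{\mu(a)},\qquad \|g\|_*^2=\|g\|^2+\eta|g|_a^2,\qquad
\mathcal C=\{g\in V_0:\|g\|_\infty\le C_*L^q\}.
\]
Start from $\hat g_0=0$. For $k=1,\dots,K'$, let $\zeta_k\in V_0$ be determined by
\begin{equation}\label{eq:score}
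\langle\zeta_k,g\rangle=\sum_iW_i^{(k)}[g]\big\{Y_i^{(k)}-\hat g_{k-1}(Z_i^{(k)})\big\}\qquad\text{for all }g\in V_0 .
\end{equation}
Let $\hat g_k$ be the $\|\cdot\|_*$-projection of $\hat g_{k-1}+\gamma\zeta_k$ onto $\mathcal C$, where $\gamma=8L/(\lambda K')$. Finally put $\hat g=\hat g_{K'}$.

In both cases the remaining sources supply the polynomial part. With $\Gamma=\int\psi\psi^\top d\mu$, define
\[
\hat\beta=\frac{(\lambda\Gamma)^{-1}}{K-K'}\sum_{k>K'}\sum_iW_i^{(k)}[\psi]\big\{Y_i^{(k)}-\hat g(Z_i^{(k)})\big\},
\qquad \check m(z)=\hat g(z)+\psi(z)^\top\hat\beta ,
\]
where $W_i[\psi]$ is computed componentwise.

For an arbitrary $z\in[0,u]\times S$, take a nearest block of $(q+1)^D$ adjacent lattice points in $[0,u_*]\times S$ and form the tensor Lagrange interpolant of $\check m$ on it. Let $\tilde m(z)$ be its value at $z$, and let $\tilde m_\nu(z)$ be its derivative $\partial^\nu$ at $z$.

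\medskip\noindent\textbf{Step 2. Bias estimation.}
Choose a cube $U$ of side $H_0$ with $z\in U\subset[0,u]\times S$. Let $\hat b$ be the fit of Lemma~\ref{lem:LP} to the target series, with $F=\tilde m$.

\medskip\noindent\textbf{Step 3. Bias-corrected estimation.}
The estimator of $\partial^\nu m^{(0)}(z)$ is $\hat m_\nu^{\rm TL}(z)=\tilde m_\nu(z)+\partial^\nu\hat b(z)$.

\subsection{Convergence Rate Analysis}

In the following theorems the constants depend only on $d,s,r,B,\underline f,\overline f$, and on $A$ where it appears.

\begin{theorem}\label{thm:up}
Assume (C3) and (C4). For all $K,T_0,T_1$ and all $u\in[1/2,1]$,
\[
\sup_{z\in[0,u]\times S}\Big(\E\big|\hat m_\nu^{\rm TL}(z)-\partial^\nu m^{(0)}(z)\big|^2\Big)^{1/2}\le C(1+\log T_1)^C\,\Phi(u).
\]
\end{theorem}

\begin{theorem}\label{thm:low}
For every $A>0$ there is $c>0$ such that, whenever $K\le T_1^A$ and $u\in[1/2,1]$,
\[
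\mathcal R(u)\ge c\,\Phi(u).
\]
The bound remains valid if each error is required to be standard normal and independent of the current covariate and of the past.
\end{theorem}

Together these theorems give the minimax rate up to logarithms, and \eqref{eq:intro} is the case $j=0$, $u=1$. Since $\underline f$ and $\overline f$ may be arbitrarily close to one, weak feedback already produces the full exponent. The next theorem shows that feedback is its cause.

\begin{theorem}\label{thm:ex}
Let $A_0=2s+1+2d\max\{s,1\}\dim\cP$. If $K\ge T_1^{A_0}$, then for every $u\in[1/2,1]$,
\[
\mathcal R_{\rm ex}(u)\asymp H_0^{\,r-j}+\min\{h_0,T_1^{-1}\}^{s-j}.
\]
\end{theorem}

The exogenous class still allows rough, source-specific and serially dependent designs. The only limit left in that class is the spacing of the time grid. Moreover, in both mixtures used to prove Theorem~\ref{thm:low}, the covariates are exactly independent and uniform. The realized designs thus have a law to which Theorem~\ref{thm:ex} applies, and the loss cannot be detected by inspecting the covariates alone.

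\section{Discussion}

\subsection{Discussions on the length of the sources}

\emph{When feedback is free.} For $K=1$, the first term of \eqref{eq:h1} dominates. The rate for $j=0$ and $T_1\ge T_0$ is then $T_0^{-r/(2r+D)}+T_1^{-s/(2s+D)}$, up to logarithms. More generally, if $j=0$ and $T_1\ge T_0$, then $T_1^{-rs/(ds+r)}\le H_0^r$. For estimating the function itself from dense sources, as in \cite{Park}, feedback therefore costs at most a logarithmic factor.

\emph{Many sources.} Let $j=0$, $T_1\asymp T_0^\theta$ and $K=\lceil T_1^{A_0}\rceil$. Up to logarithms, the minimax rate is
\[
T_0^{-r/(2r+D)}+\min\big\{T_0^{-s/(2s+D)},\ T_1^{-s\varkappa}\big\},
\]
where
\[
\varkappa=
\begin{cases}
1&\text{under strict exogeneity},\\
\min\{1,\ r/(sD)\}&\text{under feedback, for fixed }u<1,\\
r/(ds+r)&\text{under feedback, for }u=1.
\end{cases}
\]
The sources improve the exponent if and only if $\theta\varkappa>1/(2s+D)$. They deliver the oracle exponent $r/(2r+D)$ if and only if $\theta s\varkappa\ge r/(2r+D)$. The third value of $\varkappa$ is always strictly the smallest.

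For example, take $d=1$, $s=2$, $r=3$ and $T_1\asymp T_0^{1/4}$. The target alone gives $T_0^{-1/3}$. Exogenous sources give the oracle rate $T_0^{-3/8}$ at all times. Under feedback the oracle rate is still attained, up to logarithms, on $[0,u]$ for each fixed $u<1$. At time one, however, the minimax rate is $T_0^{-1/3}$. The entire gain disappears at the point from which forecasts are made.

\emph{Marginal effects.} For derivatives, the price can appear even when the sources are denser than the target. Take $d=1$, $s=5/4$, $r=3$, $j=1$, and $K$ as above, with $1\le\theta<17/12$. The exogenous rate is $T_0^{-1/4}$. Under feedback the rate at $u=1$ is $T_1^{-3/17}$ up to logarithms, which is polynomially slower.

\subsection{Concluding Remarks}

Under strict exogeneity, a large collection of series can be mined for rare configurations of nearby observations. Under feedback, whether such a configuration occurs may depend on the errors that it contains. What can still be used is a return that each source is likely to make. For this reason the number of sources cannot replace their length.

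The results have several limits. The estimator uses the smoothness and density bounds, and the upper and lower bounds differ by logarithms. The loss is pointwise, the series are mutually independent, and the lower bound requires $K$ to be polynomial in $T_1$. The least favorable covariates have long memory, and we do not claim that they satisfy the mixing conditions of \cite{Park}. We have not examined finite-sample performance. It remains open how the rate moves between Theorems~\ref{thm:low} and~\ref{thm:ex} when the memory of the feedback is restricted.

\appendix
\section{Appendix A}

\subsection{Proof of Theorem \ref{thm:W}}

Write $\langle\cdot,\cdot\rangle_i$ and $\|\cdot\|_i$ for the inner product and norm of $L^2(\mu_i)$. For a vector $y$, put $[y]_i^2=y^\top\Gamma_{i+1}^{-1}y$. Let $\E_{i-1}$ denote conditional expectation given all covariates before step $i$.

\textbf{Gram matrices.}
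As $\tau\to\infty$, the quadratic form
\[
P\longmapsto\frac1\tau\sum_{l\ge1}e^{-l/\tau}\int_{[0,1]^d}P(l/\tau,y)^2\,dy
\]
converges to a positive definite form on $\cP$. We have $\tau\ge N\ge N_0$, and $\cP$ is invariant under shifts in time. For large $N_0$ it follows that
\begin{equation}\label{eq:gram}
cI\preceq\Gamma_1\preceq CI,\qquad \omega_i\,[\psi(u_i,x)]_i^2\le C\quad(x\in Q,\ i\ge1),\qquad \Gamma_{n+1}\preceq Ce^{-L/2}I .
\end{equation}
The last bound uses $\tau^{-1}\sum_{l>L\tau}e^{-l/\tau}(1+l/\tau)^{2q}\le Ce^{-L/2}$.

\textbf{Energy inequality.}
Put $g_i=g-p_i$, $\Delta_i=R_i-R_{i-1}$ and $\cE_i=[R_i]_i^2$, and abbreviate $W_i=W_i[g]$. For any function $\varphi$ determined before step $i$, condition (C1) gives
\begin{equation}\label{eq:cond}
\E_{i-1}W_i\varphi(Z_i)=\langle f_ig_i,\varphi\rangle_i,\qquad
\E_{i-1}W_i^2\le\overline f\,\omega_iN^{-1}\|g_i\|_i^2 .
\end{equation}
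We bound the three terms of
\[
\cE_i=[R_{i-1}]_i^2+2\Delta_i^\top\Gamma_{i+1}^{-1}R_{i-1}+[\Delta_i]_i^2 .
\]
Let $G_i=\int\psi\psi^\top d\mu_i$. Since $\Gamma_i=\Gamma_{i+1}+G_i$, we have $\Gamma_{i+1}^{-1}-\Gamma_i^{-1}\preceq\Gamma_{i+1}^{-1}G_i\Gamma_{i+1}^{-1}$. Hence
\[
[R_{i-1}]_i^2\le\cE_{i-1}+\kappa^{-2}\|p_i\|_i^2 .
\]
By the definition of $p_i$ and \eqref{eq:cond},
\[
\kappa\,\E_{i-1}\Delta_i^\top\Gamma_{i+1}^{-1}R_{i-1}=\langle f_ig_i,p_i\rangle_i-\lambda\langle g,p_i\rangle_i .
\]
Put $\Sigma_i=\|g\|_i^2+\|g_i\|_i^2$. By \eqref{eq:gram}, $\int[\psi]_i^2\,d\mu_i\le C/N$. Together with \eqref{eq:gram}, \eqref{eq:cond} and the Cauchy--Schwarz inequality, this gives
\[
\E_{i-1}[\Delta_i]_i^2\le2\,\E_{i-1}W_i^2[\psi(Z_i)]_i^2+2\lambda^2\|g\|_i^2\int[\psi]_i^2\,d\mu_i\le C_1\Sigma_i/N .
\]
Now substitute $p_i=g-g_i$ and use $f_i\ge\lambda$. We obtain
\[
\begin{aligned}
\langle f_ig_i,p_i\rangle_i-\lambda\langle g,p_i\rangle_i
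&\le\langle f_ig_i,g\rangle_i-\lambda\big(\|g_i\|_i^2+\|g\|_i^2-\langle g,g_i\rangle_i\big)\\
&\le\langle f_ig_i,g\rangle_i-\tfrac\lambda2\Sigma_i .
\end{aligned}
\]
Also $\|p_i\|_i^2/(2\kappa)\le\lambda\Sigma_i/8$. Choosing $N_0\ge4\kappa C_1/\lambda$, we arrive at
\begin{equation}\label{eq:energy}
\frac\kappa2\big(\E_{i-1}\cE_i-\cE_{i-1}\big)+\frac\lambda4\big(\|g\|_i^2+\|g_i\|_i^2\big)\le\langle f_ig_i,g\rangle_i .
\end{equation}
This inequality holds for any value of $R_{i-1}$ determined by the earlier covariates.

\textbf{Proof of (i) and (ii).}
Let $\Xi=\E\sum_{i\le n}\|g_i\|_i^2$, which is finite because all variables in \eqref{eq:rec} are bounded. Summing \eqref{eq:energy} gives
\[
\frac\kappa2\E\cE_n+\frac\lambda4\big(\|g\|^2+\Xi\big)\le\cA(g,g)\le\overline f\,\|g\|\,\Xi^{1/2}.
\]
This proves the lower bound in (i). It also shows that
\begin{equation}\label{eq:Xi}
\Xi\le C\|g\|^2,\qquad \E\cE_n\le C\|g\|^2 .
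\end{equation}
The upper bound in (i) follows from \eqref{eq:cond} and \eqref{eq:Xi}. The vector in (ii) is $R_n$, and $|R_n|^2\le Ce^{-L/2}\cE_n$ by \eqref{eq:gram}.

\textbf{Proof of (iii).}
Take $M_2=\sum_i\langle f_ig_i,\varphi\rangle_i$, so that $\E M_2^2\le\overline f^2\,\Xi\,\|\varphi\|^2$. The remainder is
\[
M_1=\sum_i\big\{W_i\varphi(Z_i)-\E_{i-1}W_i\varphi(Z_i)\big\}+\sum_iW_i\varepsilon_i .
\]
Both sums are martingales, the second by (C2). Their second moments are at most $\|\varphi\|_\infty^2\,\E\sum_iW_i^2$ and $\E\sum_iW_i^2$, respectively. By \eqref{eq:cond}, $\E\sum_iW_i^2\le\overline f\,\Xi/N$.

\textbf{Proof of (iv).}
Write $\|p\|^2=\sum_i\|p_i\|_i^2$. Since $g\varphi=0$,
\[
|\cA(g,\varphi)|=\Big|\E\sum_i\langle f_ip_i,\varphi\rangle_i\Big|\le\overline f\,\|\varphi\|\,\E\|p\| .
\]
The recursion for $R_i$ is linear, and $g$ enters it only through the additive inputs
\[
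y_l=N^{-1}\omega_l\one\{X_l\in Q\}\,g(Z_l)\psi(Z_l)-\lambda\int g\psi\,d\mu_l,\qquad l\le\tau .
\]
Hence $p=\sum_{l\le\tau}p^l$. Here $p^l_i=0$ for $i\le l$, and for $i>l$ it is produced by running \eqref{eq:rec} with $g=0$ from $R_l=y_l$. Summing \eqref{eq:energy} with $g=0$ over $i>l$ gives $\E_l\|p^l\|^2\le C[y_l]_l^2$. Since $\omega_l\ge e^{-1}$ for $l\le\tau$, (C1) and \eqref{eq:gram} yield
\[
\E\|p\|\le C\sum_{l\le\tau}\E[y_l]_l\le C\sum_{l\le\tau}\int|g|\,d\mu_l=C\|g\|_{L^1(\mu)} .
\]
This completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:LP}}

Put $N_U=TH^D$. In $\hat\Gamma$, replace each summand by its conditional expectation given the earlier covariates. By (C1), the result is bounded below by $\underline f$ times a Riemann sum for the Gram matrix of the monomials on the unit cube. Its smallest eigenvalue is therefore at least $2c_0$ for some constant $c_0>0$ when $TH$ is large. We use $c_0$ as the threshold. The difference between the two matrices is a martingale whose squared Frobenius norm has expectation at most $C/N_U$. The threshold is thus missed with probability at most $C/N_U$, and on that event the coefficients of $\hat P-P$ are bounded.

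On the complementary event, their norm is at most
\[
\frac C{N_U}\Big|\sum_t\one\{Z_t\in U\}\psi_U(Z_t)\varepsilon_t\Big|+\frac C{N_U}\sum_t\one\{Z_t\in U\}|\rho(Z_t)| .
\]
The first term has second moment at most $C/N_U$ by (C2). Conditionally on $F$, split the second term into its compensator and a martingale. By (C1) and Minkowski's inequality, their second moments are at most $C\delta^2$ and $C\delta^2/N_U$. Differentiating $\psi_U$ contributes the factor $H^{-|\nu|}$. \qed

\section{Appendix B}

\subsection{Proof of Theorem \ref{thm:up}}

In this proof, $\lesssim$ denotes inequality up to a constant times a fixed power of $L$.

If $T_0$ is bounded, then $\Phi(u)\ge c$ and there is nothing to prove. By Lemma~\ref{lem:LP}, with $P$ a Taylor polynomial of $m^{(0)}$, the target-only fit has error at most $Ch_0^{s-j}$. This suffices if $h\ge h_0$ or if $T_1$ is bounded. We may therefore assume that $T_0$ and $T_1$ are large and that $h<h_0$. The definition of $h$ then gives
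\begin{equation}\label{eq:hfacts}
L_1/T_1\le h\le T_1^{-c},\qquad h\lesssim h_1(u),\qquad KT_1h^{2s+D}\ge1,\qquad e^{-L/4}\le h^{s+D}.
\end{equation}
We establish five intermediate results.

\textbf{(i) A window satisfying \eqref{eq:win} exists in the sparse case.}
We have $1-v\ge\max\{1-u,Lh\}$. The largest multiples of $h$ allowed by the first two constraints in \eqref{eq:win} therefore give
\[
N\ge2^{-D}T_1\min\Big\{h^{s/r},\ \max\Big(\frac{1-u}L,\,h\Big)\Big\}h^{sd/r}\ge2^{-D}L_1^{sd/r}/L\ge N_0 .
\]
The second inequality follows from $h\ge L_1h_1(u)$ and the last two terms of \eqref{eq:h1}. The third holds for large $C_0$. Now start from $w=\ell=h$ and increase $w$ or $\ell$ by $h$ at a time. Each step multiplies $N$ by at most $2^d$. We stop as soon as $N\ge N_0$.

\textbf{(ii) Decomposition of the source functions.}
We claim that on $\cW$,
\begin{equation}\label{eq:dec}
m^{(k)}=g_*+\psi^\top\beta_k+\rho_k,\qquad |\beta_k|\le C,\qquad \|\rho_k\|_\infty\lesssim h^s,
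\end{equation}
where $g_*$ does not depend on $k$. Moreover, $g_*=0$ in the dense case and $g_*\in\mathcal C$ in the sparse case.

Indeed, $b_k$ differs from a Taylor polynomial by at most $C(Lw+\ell)^r\lesssim h^s$. In the dense case $m^{(0)}$ differs from a Taylor polynomial by at most $C(Lh)^s$. In the sparse case, let $m_V\in V$ consist of the Taylor polynomials of $m^{(0)}$ on the small cubes. Let $\Pi$ be the orthogonal projection onto $\cP$ in $L^2(\mu)$, and put $g_*=m_V-\Pi m_V$. By \eqref{eq:gram}, the eigenvalues of $\Gamma=\Gamma_1-\Gamma_{n+1}$ lie in $[c,C]$. Hence $\Pi m_V$ has bounded coefficients, and $\|g_*\|_\infty\le C_*L^q$ for large $C_*$.

\textbf{(iii) In the sparse case, $\E\|\hat g-g_*\|_*^2\lesssim h^{2s}$.}
Here $N\asymp1$, so
\[
\mu(a)\asymp T_1h^D\ge h^D,\qquad \dim V\le CL/(T_1h^D).
\]
By \eqref{eq:hfacts}, $K\ge h^{-2s}/N_0$, and hence $K'\ge L$.

Condition on the first $k-1$ sources. Put $e=g_*-\hat g_{k-1}\in V_0$ and $\chi=e\one_a/\mu(a)$. The projection onto $\mathcal C$ does not increase the distance to $g_*$, so
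\begin{equation}\label{eq:sa}
\|g_*-\hat g_k\|_*^2\le\|e\|_*^2-2\gamma\langle\zeta_k,g\rangle+\gamma^2\|\zeta_k\|_*^2,
\qquad g=e+\eta(\chi-\Pi\chi)\in V_0 .
\end{equation}
Let $\cA$ be the bilinear form of source $k$. By independence, \eqref{eq:score} and \eqref{eq:dec},
\[
\E\langle\zeta_k,g\rangle=\cA(g,e)+\cA(g,\rho_k)+\cA(g,\psi^\top\beta_k).
\]
We have $\|\chi\|=\mu(a)^{-1/2}|e|_a$ and $\|\chi\|_{L^1(\mu)}\le|e|_a$. Since $\psi$ is bounded on $a$, also $\|\Pi\chi\|\le C|e|_a$. Parts (i) and (iv) of Theorem~\ref{thm:W} give, for every bounded $\varphi$,
\begin{equation}\label{eq:loc}
\big|\cA(\chi-\Pi\chi,\varphi)-\cA(\chi,\varphi\one_a)\big|\le C|e|_a\|\varphi\| .
\end{equation}
Furthermore, $\cA(\chi,e\one_a)=\mu(a)\cA(\chi,\chi)\ge\frac\lambda4|e|_a^2$. Therefore
\[
\cA(g,e)\ge\frac\lambda4\|e\|_*^2-C\eta|e|_a\|e\|\ge\frac\lambda8\|e\|_*^2
\]
for a small constant $\eta$, because $2\eta|e|_a\|e\|\le\sqrt\eta\,\|e\|_*^2$.

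Next, $|\cA(\chi,\rho_k\one_a)|\le C|e|_a\|\rho_k\|_\infty$. Together with \eqref{eq:loc}, this gives $|\cA(g,\rho_k)|\lesssim h^s\|e\|_*$. Since $g$ is orthogonal to $\cP$, Theorem~\ref{thm:W}(ii) gives
\[
|\cA(g,\psi^\top\beta_k)|\le Ce^{-L/4}\mu(a)^{-1/2}\|e\|_*\le Ch^s\|e\|_* .
\]
Combining the three bounds,
\begin{equation}\label{eq:drift}
\E\langle\zeta_k,g\rangle\ge\frac\lambda{16}\|e\|_*^2-CL^Ch^{2s}.
\end{equation}

For the quadratic term, take an orthonormal basis $(\phi_l)$ of $V$ in which each element is supported on one cube. Then $\langle\zeta_k,\phi_l\rangle=\langle\zeta_k,\phi_l-\Pi\phi_l\rangle$. Apply Theorem~\ref{thm:W}(iii) with $\varphi=m^{(k)}-\hat g_{k-1}$, whose supremum is at most $CL^q$. It gives $\E\langle\zeta_k,\phi_l\rangle^2\lesssim1$. Only $\dim\cP$ basis elements are supported on $a$, so
\begin{equation}\label{eq:quad}
\E\|\zeta_k\|_*^2\lesssim\dim V+1/\mu(a)\lesssim1/(T_1h^D).
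\end{equation}

Let $x_k=\E\|g_*-\hat g_k\|_*^2$. Since $\gamma\lambda/8=L/K'\le1$, the bounds \eqref{eq:sa}, \eqref{eq:drift} and \eqref{eq:quad} yield
\[
x_k\le\Big(1-\frac L{K'}\Big)x_{k-1}+CL^C\Big(\gamma h^{2s}+\frac{\gamma^2}{T_1h^D}\Big).
\]
Iterating and using \eqref{eq:hfacts}, we find $x_{K'}\lesssim e^{-L}+h^{2s}+(KT_1h^D)^{-1}\lesssim h^{2s}$.

The cube $a$ contains $T_1h\ge L_1$ grid times, with weights $\omega_i\in[e^{-1},1]$. Equivalence of norms on $\cP$ gives $|g(z)|\le C|g|_a$ for all $g\in V$. Hence also $\E|\hat g(z)-g_*(z)|^2\lesssim h^{2s}$.

\textbf{(iv) At every lattice point, $\E|\check m(z)-\bar m(z)|^2\lesssim h^{2s}$.}
Condition on $\hat g$ and put $e=g_*-\hat g$. For $k>K'$, the contribution of source $k$ to $\hat\beta$ is
\[
\sum_iW_i^{(k)}[\psi]\,\psi(Z_i^{(k)})^\top\beta_k+\sum_iW_i^{(k)}[\psi]\big\{(e+\rho_k)(Z_i^{(k)})+\varepsilon_i^{(k)}\big\}.
\]
By Theorem~\ref{thm:W}(ii), the first sum equals $\lambda\Gamma\beta_k$ up to an error with second moment at most $Ce^{-L/2}$. Apply Theorem~\ref{thm:W}(iii) to the second sum. The terms $M_1$ are independent and centered, so their average has second moment $\lesssim1/(KN)\le1/(KT_1h^D)$. Each term $M_2$ has second moment $\lesssim\|e\|^2+h^{2s}$.

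Thus $\hat\beta$ estimates the average of the $\beta_k$, $k>K'$, with mean squared error $\lesssim h^{2s}$. The claim follows from \eqref{eq:dec} and (iii).

\textbf{(v) Interpolation.}
Let $z\in[0,u]\times S$. The interpolation nodes lie within $CLh$ of $z$. The weights that define $\tilde m_\nu(z)$ have absolute sum $\lesssim h^{-j}$, and they are exact on $\cP$. Since $\|\bar m\|_{C^s}\le C$, subtracting the Taylor polynomial of $\bar m$ at $z$ and using (iv) gives
\[
\E|\tilde m_\nu(z)-\partial^\nu\bar m(z)|^2\lesssim h^{2(s-j)},\qquad \E|\tilde m(z)-\bar m(z)|^2\lesssim h^{2s}.
\]

\textbf{Conclusion.}
The function $\bar b=m^{(0)}-\bar m$ is an average of the $b_k$, so $\|\bar b\|_{C^r}\le B$. Apply Lemma~\ref{lem:LP} with $P$ the Taylor polynomial of $\bar b$ at $z$ and $\delta\lesssim H_0^r+h^s$. Since $(T_0H_0^D)^{-1}=H_0^{2r}$ and $h<h_0\le H_0$,
\[
\big(\E|\partial^\nu\hat b(z)-\partial^\nu\bar b(z)|^2\big)^{1/2}\lesssim H_0^{\,r-j}+H_0^{-j}h^s\le H_0^{\,r-j}+h^{s-j}.
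\]
Adding the bound from (v) completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:low}}

We use Le Cam's inequality in the following form; see \cite[Chapter 2]{Tsybakov}. Suppose that a parameter is constant under each of two priors, that the two values differ by $\Delta$, and that the two mixture laws have total variation distance at most $1/2$. Then the minimax root mean squared error is at least $\Delta/4$.

All errors are standard normal. Unless stated otherwise, the covariates are independent, uniform on $S$, and independent of the errors. Let $x_0$ be the center of $S$ and put $z_0=(u,x_0)$. Fix smooth functions $\phi_0$ and $\Psi_0$ that are bounded by one in absolute value and supported in $[-1,1]^D$. Choose them so that $\partial^\nu\phi_0(0)\ne0$ and $\Psi_0=1$ on $[-1/2,1/2]^D$.

\subsubsection{The term $H_0^{r-j}$}

Let all source functions vanish. Let $m^{(0)}$ be either zero or $cH_0^r\phi_0((\cdot-z_0)/H_0)$. For small $c$, condition (C4) holds. The Kullback--Leibler divergence is at most $Cc^2(T_0H_0+1)H_0^{2r+d}\le Cc^2$. Pinsker's inequality gives $\mathcal R(u)\ge cH_0^{r-j}$.

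\subsubsection{Reduction for the second term}

With small constants $c_1,c_2$, put
\[
h=c_1\min\{h_0,h_1(u)\},\qquad \delta=c_2h^s,\qquad \phi=\phi_0((\cdot-z_0)/h).
\]
We compare $m^{(0)}=0$ with $m^{(0)}=\delta\phi$. The two values of $\partial^\nu m^{(0)}(z_0)$ differ by a constant times $h^{s-j}$. Since $h\le h_0$, the divergence between the target laws is at most $Cc_2^2$. It remains to make the source laws close. There are three cases.

\emph{Case 1: $T_1h\le1/2$.} Move the time coordinate of $z_0$ to $1/(2T_1)$ and take $b_k=0$. Then $\phi$ vanishes at all source times, and the source laws coincide. By decreasing $c_1$, we may assume that this case covers all $T_1$ below any fixed constant.

From now on $T_1h>1/2$. The bandwidth $h$ is at most $4c_1$ times the largest term of \eqref{eq:h1}. For $c_1\le1/8$, that term is not $T_1^{-1}$.

\emph{Case 2: the first term is largest.} Take $b_k=0$. The divergence between the source laws is at most $CKT_1h^D\delta^2\le Cc_2^2$.

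\emph{Case 3: the third or fourth term is largest.} Since $sD\le ds+r$, we then have
\begin{equation}\label{eq:hsmall}
h\le T_1^{-r/(ds+r)} .
\end{equation}
The rest of the proof treats this case, for large $T_1$.

\subsubsection{The two priors}

Put $\ell=2h^{s/r}$, $\Psi=\Psi_0((\cdot-z_0)/\ell)$ and $Q=x_0+[-\ell,\ell]^d$. Then $\Psi=1$ on the support of $\phi$. Call a time $t\le T_1$ \emph{active} if $u-h\le t/T_1\le u+\ell$. The number $n_a$ of active times is at most $3T_1h+T_1\min\{\ell,1-u\}$.

If the third term of \eqref{eq:h1} is largest, then $n_a|Q|\le CT_1h^{sD/r}\le Cc_1^{sD/r}$. If the fourth is largest, then $n_a|Q|\le CT_1(h+1-u)h^{sd/r}\le Cc_1^{sd/r}$. For small $c_1$ we therefore have
\begin{equation}\label{eq:few}
Q\subset S,\qquad |Q|\le1/2,\qquad n_a|Q|\le1,\qquad\text{and hence}\qquad(1-|Q|)^{-n_a}\le4 .
\end{equation}

Choose an integer $M\ge1$ with $(M+1)rs/(ds+r)>A+1$. Fix distinct points $\xi_0,\dots,\xi_M$ in $[-1,1]$, and let $\bar\pi$ be the uniform probability vector on them. Each source independently draws a label $\xi$ from $\bar\pi$ and has bias $b=-\alpha\xi\Psi$, where $\alpha=c_3h^s$. For small $c_3$ this satisfies (C4). The source function is thus
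\[
\alpha\xi\Psi\quad\text{under the null},\qquad
\alpha(\xi+y)\Psi\quad\text{under the alternative},\qquad y=\delta\phi/\alpha .
\]
Note that $|y|\le c_2/c_3$. By \eqref{eq:hsmall}, $\alpha\le T_1^{-rs/(ds+r)}$.

Under the null the covariates are independent and uniform. Let $\Prob_0$ be the resulting mixture law of one source. Let $\pi_t$ be the posterior of $\xi$ under $\Prob_0$ after $t$ observations, regarded as a function of those observations. Under the alternative we shall choose the law of $X_t$ as a function of $\xi$ and of the past. Let $\Prob_1$ be the resulting mixture law, and let $\pi'_t$ be its posterior.

\subsubsection{Steering the posterior}

Let $\mathcal L_0,\dots,\mathcal L_M$ be the Lagrange polynomials for the points $\xi_i$. For a probability vector $\pi$, define
\[
(\mathcal T_y\pi)_i=\sum_l\pi_l\,\mathcal L_i(\xi_l-y).
\]
For every polynomial $P$ of degree at most $M$,
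\begin{equation}\label{eq:mm}
\sum_i(\mathcal T_y\pi)_i\,P(\xi_i+y)=\sum_l\pi_lP(\xi_l).
\end{equation}
In particular, the entries of $\mathcal T_y\pi$ sum to one. Also $\|\mathcal T_y\pi-\pi\|_\infty\le C|y|$ for $|y|\le1$. Fix a small $\epsilon>0$, depending on $M,\underline f,\overline f$. Then take $c_2/c_3\le1$ so small that $\|\mathcal T_y\pi-\pi\|_\infty\le\epsilon$ for all relevant $y$.

Let $\sigma$ be the first time $t$ at which $\|\pi_t-\bar\pi\|_\infty>\epsilon$ or $|Y_t|>\alpha^{-1/2}$. If $t$ is inactive or $t>\sigma$, let $X_t$ be uniform and independent of $\xi$ and of the past. If $t$ is active and $t\le\sigma$, define the vectors
\[
\varrho_t(x)=\mathcal T_{y(t/T_1,x)}\pi_{t-1}\quad(x\in Q),\qquad
\varrho_t(x)=\frac{\pi'_{t-1}-\int_Q\varrho_t(x')\,dx'}{1-|Q|}\quad(x\in S\setminus Q).
\]
Given the past and $\xi=\xi_i$, let $X_t$ have the density
\begin{equation}\label{eq:design}
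x\longmapsto\varrho_t(x)_i\big/\pi'_{t-1,i}\qquad\text{on }S.
\end{equation}
This function integrates to one, since $\int_S\varrho_t=\pi'_{t-1}$. The entries of $\varrho_t(x)$ sum to one. Under $\Prob_1$, therefore, $X_t$ is uniform given the past, and the posterior after observing $X_t=x$ is $\varrho_t(x)$.

We check by induction that these vectors stay close to $\bar\pi$ up to time $\sigma$. Put $d_t=\|\pi'_t-\bar\pi\|_\infty$. Before the active period, $\pi'_t=\pi_t$, so $d_t\le\epsilon$ for $t<\sigma$. At an active time $t\le\sigma$ there are two possibilities.

If $x\in Q$, then $\|\varrho_t(x)-\bar\pi\|_\infty\le2\epsilon$. If moreover $t<\sigma$, observing $Y_t$ multiplies each posterior probability by a factor between $e^{-C\sqrt\alpha}$ and $e^{C\sqrt\alpha}$. Thus $d_t\le3\epsilon$ after a visit to $Q$, when $T_1$ is large.

If $x\notin Q$, then $Y_t$ carries no information about $\xi$, so $\pi'_t=\varrho_t(x)$. In this case
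\[
\|\varrho_t(x)-\bar\pi\|_\infty+2\epsilon\le\frac{d_{t-1}+2\epsilon|Q|}{1-|Q|}+2\epsilon=\frac{d_{t-1}+2\epsilon}{1-|Q|}.
\]
By \eqref{eq:few}, all vectors used in \eqref{eq:design} are therefore within $20\epsilon$ of $\bar\pi$. For small $\epsilon$, the densities \eqref{eq:design} lie in $[\underline f,\overline f]$. Averaging over the past responses preserves these bounds. For each value of $\xi$, the source thus satisfies (C1) and (C2).

\subsubsection{Distance between the mixtures}

Under both mixtures, $X_t$ is uniform given the past. Consider the law of $Y_t$ given the past and $X_t$. It is the same under both mixtures before the active period. It is standard normal under both after that period, and whenever $X_t\notin Q$.

At an active time $t\le\sigma$ with $X_t\in Q$, the two laws are normal location mixtures whose mixing distributions are supported in $[-2\alpha,2\alpha]$. By \eqref{eq:mm}, these mixing distributions share their first $M$ moments. Expanding the normal density in its mean to order $M$, with remainder in $L^1$, bounds the total variation distance by $C\alpha^{M+1}$. Coupling the two series step by step gives
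\begin{equation}\label{eq:tv}
\mathrm{TV}(\Prob_0,\Prob_1)\le CT_1\alpha^{M+1}+\Prob_0(\sigma\le T_1).
\end{equation}

It remains to bound the last probability. Let $\mathcal N$ be the number of times at which $\Psi(Z_t)\ne0$. Under $\Prob_0$ it is a sum of independent indicators with mean at most $CT_1\ell^D$. By \eqref{eq:hsmall},
\[
\alpha^2T_1\ell^D\le CT_1^{-\vartheta},\qquad \vartheta=\frac{2rs+s-r}{ds+r},
\]
and $\vartheta>0$ because $s\ge1/2$. Chernoff's inequality shows that $\alpha^2\mathcal N\le C(T_1^{-\vartheta}+\alpha)$, except on an event of probability at most $e^{-1/\alpha}$. Every log ratio $\log(\pi_{t,i}/\pi_{t,l})$ is bounded in absolute value by
\[
2\alpha\Big|\sum_{t'\le t}\Psi(Z_{t'})\varepsilon_{t'}\Big|+C\alpha^2\mathcal N .
\]
Given the covariates, the sum is a Gaussian martingale with variance at most $\mathcal N$. The maximal inequality and the normal tail bound give
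\[
\Prob_0(\sigma\le T_1)\le e^{-1/\alpha}+2\exp\{-c/(T_1^{-\vartheta}+\alpha)\}+2T_1e^{-c/\alpha}.
\]
This decreases faster than every power of $T_1$.

The distance between the joint laws of the $K$ sources is at most $K$ times \eqref{eq:tv}. By the choice of $M$ and the bound $K\le T_1^A$, it tends to zero as $T_1\to\infty$, uniformly over small $c_1$. Le Cam's inequality now gives $\mathcal R(u)\ge ch^{s-j}$, which completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:ex}}

The lower bound follows from the first part of the preceding proof and from its Case 1, applied with $h=\min\{h_0,T_1^{-1}\}/2$. Both constructions satisfy (E).

For the upper bound, the target-only fit suffices if $T_1h_0$ is bounded. We may therefore assume that $T_0$, $T_1$ and $T_1H_0$ are large. Let $U$ be a cube of side $H_0$ that contains the point of interest, and put $J=\dim\cP$.

\textbf{Nodes.}
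Fix $J$ points in the open unit cube that are unisolvent for $\cP$ and have distinct time coordinates. Small perturbations of these points have the same properties, with uniformly bounded interpolation operators. Rescale the points to $U$ and round their times to the source grid. Let $I$ denote interpolation at the resulting nodes.

For $z\in U$, repeat the construction in a cube of side $C_2/T_1$ that contains $z$ and lies in $U$. This gives a second interpolation operator $I'$. For a large constant $C_2$, we can round so that all $2J$ nodes $z_l=(t_l/T_1,x_l)$ have distinct times.

For $\nu'\in\{0,\nu\}$ and $j'=|\nu'|$, define
\[
\Lambda\varphi=\partial^{\nu'}(I'\varphi-I\varphi)(z)=\sum_{l=1}^{2J}a_l\varphi(z_l),\qquad\text{so that}\qquad\sum_l|a_l|\le CT_1^{j'} .
\]
Taylor expansion at $z$ gives
\[
\Lambda m^{(0)}=\partial^{\nu'}(m^{(0)}-Im^{(0)})(z)+O(T_1^{j'-s}),\qquad \Lambda b_k=O(H_0^{\,r-j'}).
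\]

\textbf{Usable sources.}
Call a source \emph{usable} if, for every $l$, its covariate $X_{t_l}$ lies in $S$ and within sup-distance $\varpi=T_1^{-\max\{s,1\}}$ of $x_l$. For such a source,
\[
|m^{(k)}(Z_{t_l})-m^{(k)}(z_l)|\le CT_1^{-s}.
\]
By (C1), each source is usable with probability at least $(\underline f\varpi^d)^{2J}$. Since $K\ge T_1^{A_0}$, the expected number of usable sources is at least $2T_1^{2s}$. By Chebyshev's inequality, there are at least $T_1^{2s}$ of them, except on an event of probability at most $2T_1^{-2s}$.

On that exceptional event, return zero, which has bounded error. Otherwise average $\sum_la_lY_{t_l}^{(k)}$ over the usable sources. Usability depends only on the covariates. By (E) and independence, the noise in this average is conditionally centered and has variance at most $CT_1^{2j'-2s}$. We have thus estimated $\partial^{\nu'}(m^{(0)}-Im^{(0)})(z)$ with root mean squared error at most
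\[
C\big(T_1^{j'-s}+H_0^{\,r-j'}\big).
\]

\textbf{Conclusion.}
Let $F$ be the estimate for $\nu'=0$, as a function of $z\in U$. Apply Lemma~\ref{lem:LP} to the target series, with $P=Im^{(0)}$ and $\delta=C(T_1^{-s}+H_0^r)$. Add $\partial^\nu\hat P$ to the estimate for $\nu'=\nu$. Since $H_0\ge T_1^{-1}$, the sum estimates $\partial^\nu m^{(0)}$ at the point of interest with root mean squared error at most $C(H_0^{r-j}+T_1^{j-s})$. \qed

\end{document}
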